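# A maximum principle for quantum state certification with unentangled measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum state certification asks us to decide, from $n$ copies of a $d$-dimensional state $\rho$, whether $\rho$ equals a known state $\rho_0$ or satisfies $\|\rho-\rho_0\|_1>\varepsilon$. Liu and Acharya showed that the copy complexity is $\Theta(d^2/\varepsilon^2)$ when each copy is measured separately and the measurements are fixed in advance. We give a short, self-contained proof of their theorem.

Our lower bound uses no distribution over hard instances, no random matrices and no concentration inequalities. We maximize the tester's acceptance probability plus a small quadratic term. The second-derivative test at the maximizer and one variance computation then give the result. The argument covers every $d\ge2$ and every $\varepsilon$ bounded away from $2$. It also recovers the $\Omega(d^{3/2}/\varepsilon^2)$ lower bound for randomized and adaptive measurements.

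## 1 Introduction

In quantum state certification [OW15, BOW19], a tester knows a state $\rho_0\in\mathbb C^{d\times d}$ and receives $n$ copies of an unknown state $\rho$. It must tell the case $\rho=\rho_0$ from the case $\|\rho-\rho_0\|_1>\varepsilon$. The instance $\rho_0=\rho_{\rm mm}:=\mathbb I_d/d$ is called *mixedness testing*.

We consider *unentangled* measurements, which act on the copies one at a time. They come in three kinds.

1. **Fixed.** Every measurement is specified beforehand.
2. **Randomized non-adaptive.** The measurements may depend on a shared random seed.
3. **Adaptive.** Each measurement may also depend on the earlier outcomes.

### 1.1 Prior works

With entangled measurements the copy complexity is $\Theta(d/\varepsilon^2)$ [OW15, BOW19]. With randomized unentangled measurements, mixedness testing takes $\Theta(d^{3/2}/\varepsilon^2)$ copies [BCL20], and adaptivity brings no improvement [CHLL22]. For fixed measurements, Yu [Yu21] gave a tester using $O(d^2/\varepsilon^2)$ copies. Liu and Acharya [LA24a] proved the matching lower bound for $d\ge16$ and $\varepsilon<1/200$.

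Their proof builds on classical arguments from [Pan08, ACT20]. It perturbs $\rho_{\rm mm}$ by random signs along the directions to which the measurements are least sensitive. A random matrix estimate shows that the result is usually a state far from $\rho_{\rm mm}$, and the exceptional perturbations are truncated. The chi-square divergence of the resulting mixture is then controlled by the moment generating function of a Rademacher chaos.

The later proofs that we know, for restricted measurements [LA24b] and for quantum messages [CDSW26], are more general but keep this hard instance and the chi-square method.

### 1.2 New results

We give a new proof of the main theorem of [LA24a], in the following form.

**Theorem 1.** *Fix $\varepsilon_0\in(0,2)$. For all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, the copy complexity of quantum state certification with fixed unentangled measurements is $\Theta(d^2/\varepsilon^2)$.*

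The constant in the upper bound is absolute, and the one in the lower bound depends only on $\varepsilon_0$. No two states are more than $2$ apart, so the problem is empty for $\varepsilon\ge2$.

Our contribution is the proof of the lower bound, which Table 1 compares with the original. The upper bound follows Yu's approach, and we include a direct proof.

| Step | [LA24a] | This work |
|---|---|---|
| Choice of states | Random signs along eigenvectors of the Lüders channel | One maximizer |
| Positivity and trace distance | Sub-Gaussian concentration, a net argument, truncation | Counting eigenvalues |
| Limit on the tester | Le Cam's method, chi-square divergence of a mixture, exponential moments | One variance and Cauchy–Schwarz |

*Table 1: Ingredients of the two lower bound proofs. Both also use an elementary trace bound, inequality (4) below.*

The same method recovers the lower bound of [BCL20, CHLL22], and with it the randomized lower bound reproved in [LA24a].

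**Theorem 2.** *For $d\ge2$ and $0<\varepsilon\le1/4$, mixedness testing with adaptive unentangled measurements requires $n\ge d^{3/2}/(256\varepsilon^2)$ copies.*

### 1.3 Our techniques

**A simple example.** Consider testing whether a coin is fair. As a function of the bias, the acceptance probability is high at $1/2$ and low at $1/2\pm\varepsilon$. Somewhere in between, its second derivative must be $-\Omega(1/\varepsilon^2)$. For a test using $n$ tosses, that derivative has size $O(n)$. Hence $n=\Omega(1/\varepsilon^2)$.

**Curvature in many directions.** For mixedness testing, we find one state at which the second derivative is $-\Omega(d/\varepsilon^2)$ in every unit direction of a subspace of dimension $\Omega(d^2)$. To do so, we add a small quadratic term to the acceptance probability and maximize over an operator norm ball around $\rho_{\rm mm}$. The tester rejects distant states, so the maximizer is close to $\rho_{\rm mm}$ in trace norm. Most of its eigenvalue constraints are therefore slack, and the second-derivative test applies in all the corresponding directions.

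**Curvature costs Fisher information.** For fixed measurements, curvature $\gamma$ in $\ell$ directions forces the Fisher information to have trace $\Omega(\gamma\ell^{3/2})$. Here that is $\Omega(d^4/\varepsilon^2)$, while each copy supplies only $O(d^2)$.

### 1.4 Related works

**Fisher information.** Inequality (4) is a crude form of the Gill–Massar inequality [GM00]. Its counterpart in [LA24a] is the formula for the trace of the Lüders channel. Our weighting of the least informative directions plays the role of the measurement-dependent perturbations of [ACT20, LA24a].

Fisher information bounds are an established route to lower bounds for estimation, both classical [BHO20] and quantum [GM00, KLMR26, NZ26]. Lee and Wadhwa [LW26] prove a testing lower bound using the Fisher information in the scale of a Gaussian prior. Second derivatives of the likelihood appear in Bhattacharyya's bounds [Bha46], and the curvature of the power function at the null is a classical criterion for comparing tests [Isa51].

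**Maximum principles and faces.** Adding a quadratic before maximizing is the device in the textbook proof of the weak maximum principle. Counting the directions left free by slack eigenvalue constraints is familiar from rank bounds in semidefinite programming [Pat98]. We do not know of earlier work that combines these ideas into a testing lower bound.

**Outline.** Section 2 fixes notation. Section 3 reduces the lower bound for $\varepsilon\le1/4$ to two lemmas, which Section 4 proves. Section 5 gives the upper bound. Appendix A treats larger $\varepsilon$ and proves Theorem 2.

## 2 Preliminaries

### 2.1 States and measurements

Hermitian $d\times d$ matrices form a real inner product space under $\langle A,B\rangle=\operatorname{Tr}[AB]$, with norm $\|\cdot\|_{\rm HS}$. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_{\rm op}$ for the operator norm. We have $\|A\|_{\rm HS}\le\|A\|_1\le\sqrt d\,\|A\|_{\rm HS}$.

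A *state* is a matrix $\rho\succeq0$ of trace one. A *POVM* is a family of matrices $M_x\succeq0$ that sum to $\mathbb I_d$. Applied to $\rho$, it returns $x$ with probability $\operatorname{Tr}[M_x\rho]$. We discard any $M_x$ equal to zero.

As in [LA24a], we take outcome sets to be finite. For a general POVM $M$, the proofs are the same with sums replaced by integrals against the finite measure $\operatorname{Tr}M(\cdot)$.

### 2.2 Problem setup

A fixed scheme measures copy $i$ with a POVM $\{M^i_x\}_x$. Given the outcomes $\mathbf x=(x_1,\dots,x_n)$, it answers YES with some probability $\varphi(\mathbf x)\in[0,1]$. Independent private coins for the copies can be absorbed into the POVMs. The *acceptance probability* is the polynomial

$$f(\rho)=\sum_{\mathbf x}\varphi(\mathbf x)\prod_{i=1}^n\operatorname{Tr}[M^i_{x_i}\rho].\tag{1}$$

The scheme is an *$\varepsilon$-tester for $\rho_0$* if

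$$f(\rho_0)\ge\tfrac23,\qquad f(\rho)\le\tfrac13\ \text{ for all states $\rho$ with }\|\rho-\rho_0\|_1>\varepsilon.\tag{2}$$

The *copy complexity* is the least $n$ for which every $\rho_0$ has an $\varepsilon$-tester. For Hermitian $V$, we write $\partial_V^2f(\sigma)$ for the second derivative of $t\mapsto f(\sigma+tV)$ at $t=0$.

## 3 Lower bound for fixed measurements

For $\varepsilon\le1/4$, the lower bound in Theorem 1 follows from this explicit statement.

**Theorem 3.** *For $d\ge2$ and $0<\varepsilon\le1/4$, every fixed $\varepsilon$-tester for $\rho_{\rm mm}$ uses $n\ge d^2/(450\varepsilon^2)$ copies.*

The proof rests on two lemmas. The first says that a correct tester has a sharply curved acceptance probability at some state. It makes no reference to measurements.

**Lemma 4.** *Let $d\ge2$, $0<\varepsilon\le1/4$ and $\gamma=d/(15\varepsilon^2)$. Let $f$ be a polynomial satisfying (2) with $\rho_0=\rho_{\rm mm}$. Then there are a state $\sigma\succeq\mathbb I_d/(4d)$ and a space $\mathcal V$ of traceless Hermitian matrices, of dimension $\ell\ge d^2/3$, such that*

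$$\partial_V^2f(\sigma)\le-\gamma\|V\|_{\rm HS}^2\qquad\text{for all }V\in\mathcal V.\tag{3}$$

The second says that such curvature requires many copies.

**Lemma 5.** *Let $f$ be the acceptance probability of a fixed scheme on $n$ copies, and let $\beta,\gamma>0$. Suppose (3) holds for a state $\sigma\succeq\beta\,\mathbb I_d/d$ and a space $\mathcal V$ of traceless Hermitian matrices of dimension $\ell\ge1$. Then*

$$n\ge\frac{\beta\gamma\,\ell^{3/2}}{\sqrt2\,d^2}.$$

*Proof of Theorem 3.* Apply Lemma 4, and then Lemma 5 with $\beta=1/4$:

$$n\ge\frac1{4\sqrt2\,d^2}\cdot\frac d{15\varepsilon^2}\cdot\frac{d^3}{3\sqrt3}=\frac{d^2}{180\sqrt6\,\varepsilon^2}\ge\frac{d^2}{450\,\varepsilon^2}.\qquad\square$$

## 4 Proof of Lemmas 4 and 5

### 4.1 Finding a point of large curvature

*Proof of Lemma 4.* Let $K$ be the compact set of Hermitian matrices $\rho$ with

$$\operatorname{Tr}\rho=1,\qquad\|\rho-\rho_{\rm mm}\|_{\rm op}\le3\varepsilon/d.$$

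Every $\rho\in K$ satisfies $\rho\succeq\mathbb I_d/(4d)$, and so is a state. Let $\sigma$ be a maximizer over $K$ of

$$F(\rho)=f(\rho)+\frac\gamma2\|\rho-\rho_{\rm mm}\|_{\rm HS}^2.$$

On $K$, the quadratic term is at most $\frac\gamma2\cdot\frac{9\varepsilon^2}d=\frac3{10}$. Since $F(\sigma)\ge F(\rho_{\rm mm})\ge\frac23$, we get $f(\sigma)\ge\frac23-\frac3{10}>\frac13$. By (2), this forces $\|\sigma-\rho_{\rm mm}\|_1\le\varepsilon$.

Consequently, at most $d/3$ eigenvalues of $\sigma-\rho_{\rm mm}$ have absolute value $3\varepsilon/d$. The eigenvectors of the other eigenvalues span a subspace $W\subseteq\mathbb C^d$ of dimension $r\ge2d/3$. In particular $r\ge2$. Let $\mathcal V$ be the space of traceless Hermitian matrices supported on $W$. Its dimension is

$$\ell=r^2-1\ge\tfrac34r^2\ge d^2/3.$$

For $V\in\mathcal V$, adding $tV$ changes only the block of $\sigma-\rho_{\rm mm}$ on $W$. That block has operator norm strictly below $3\varepsilon/d$, so $\sigma+tV\in K$ for all small $t$ of either sign. The second-derivative test gives

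$$0\ge\partial_V^2F(\sigma)=\partial_V^2f(\sigma)+\gamma\|V\|_{\rm HS}^2.\qquad\square$$

### 4.2 Relating curvature to Fisher information

*Proof of Lemma 5.* Expectations are over the outcomes $\mathbf x$ when the state is $\sigma$. For $V\in\mathcal V$, define the *score* of copy $i$ by

$$s_i(V)=\frac{\operatorname{Tr}[M^i_{x_i}V]}{\operatorname{Tr}[M^i_{x_i}\sigma]}.$$

Scores of different copies are independent, and $\mathbb E\,s_i(V)=\operatorname{Tr}V=0$. The *Fisher information* is the positive semidefinite form $J(U,V)=\sum_i\mathbb E[s_i(U)s_i(V)]$. Choose an orthonormal basis $V_1,\dots,V_\ell$ of $\mathcal V$ in which $J$ is diagonal, and put $\lambda_a=J(V_a,V_a)$. We will bound both $\sum_a\lambda_a$ and $\sum_a1/\lambda_a$ from above.

**The sum of the eigenvalues.** For $M\succeq0$, we have $\sum_a\operatorname{Tr}[MV_a]^2\le\|M\|_{\rm HS}^2\le(\operatorname{Tr}M)^2$ and $\operatorname{Tr}[M\sigma]\ge\frac\beta d\operatorname{Tr}M$. So for each $i$,

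$$\sum_a\mathbb E\,s_i(V_a)^2=\sum_x\frac{\sum_a\operatorname{Tr}[M^i_xV_a]^2}{\operatorname{Tr}[M^i_x\sigma]}\le\frac d\beta\sum_x\operatorname{Tr}M^i_x=\frac{d^2}\beta.\tag{4}$$

Summing over $i$ gives $\sum_a\lambda_a\le nd^2/\beta$.

**The sum of the reciprocals.** By (1), $f(\sigma+tV)=\mathbb E\big[\varphi(\mathbf x)\prod_i(1+t\,s_i(V))\big]$. Differentiating twice gives

$$\partial_V^2f(\sigma)=\mathbb E\Big[\varphi(\mathbf x)\sum_{i\ne j}s_i(V)s_j(V)\Big],\tag{5}$$

where the sum is over ordered pairs. If some $\lambda_a$ were zero, then every $s_i(V_a)$ would vanish, and (5) would contradict (3). We may therefore define

$$u_i=\Big(\frac{s_i(V_a)}{\sqrt{\lambda_a}}\Big)_{a=1}^\ell\in\mathbb R^\ell,\qquad S=\sum_{i\ne j}\langle u_i,u_j\rangle.$$

The vectors $u_i$ are independent with mean zero. By the choice of basis, their covariance matrices $C_i$ sum to $\mathbb I_\ell$. Terms of $S$ from different unordered pairs are uncorrelated, because some index occurs in only one of the two pairs. Hence

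$$\mathbb E S^2=2\sum_{i\ne j}\operatorname{Tr}[C_iC_j]\le2\operatorname{Tr}\Big[\Big(\sum_iC_i\Big)^2\Big]=2\ell.$$

Now (3), (5) and $|\varphi|\le1$ give

$$\gamma\sum_a\frac1{\lambda_a}\le-\sum_a\frac{\partial^2_{V_a}f(\sigma)}{\lambda_a}=-\mathbb E[\varphi S]\le\sqrt{2\ell}.$$

**Combining the bounds.** By Cauchy–Schwarz,

$$\ell^2\le\Big(\sum_a\lambda_a\Big)\Big(\sum_a\frac1{\lambda_a}\Big)\le\frac{nd^2}\beta\cdot\frac{\sqrt{2\ell}}\gamma.\qquad\square$$

## 5 Upper bound for fixed measurements

As in [Yu21, LA24a], we measure with mutually unbiased bases and run an $\ell_2$ test on the outcomes. The test is a split-sample variant of the usual quadratic statistics (see, e.g., [CDVV14]).

By Bertrand's postulate, there is an odd prime between $d$ and $2d$. Padding states with zeros preserves distances, and a POVM on the larger space restricts to one on $\mathbb C^d$. We may thus assume that $d$ is an odd prime.

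### 5.1 Preliminaries

Let $\omega=e^{2\pi\mathrm i/d}$. For each $a\in\mathbb Z_d$, the vectors

$$|\psi_{a,b}\rangle=\frac1{\sqrt d}\sum_{j\in\mathbb Z_d}\omega^{aj^2+bj}|j\rangle,\qquad b\in\mathbb Z_d,$$

form an orthonormal basis. Let $\Psi$ be the union of these $d$ bases and the standard basis [Iva81, WF89]. Then $\mathcal M=\{|\psi\rangle\langle\psi|/(d+1)\}_{\psi\in\Psi}$ is a POVM. We need its well-known 2-design identity.

**Lemma 6.** *For Hermitian $A$, we have $\sum_{\psi\in\Psi}\langle\psi|A|\psi\rangle^2=(\operatorname{Tr}A)^2+\|A\|_{\rm HS}^2$.*

*Proof.* Expand

$$\langle\psi_{a,b}|A|\psi_{a,b}\rangle=\frac1d\Big(\operatorname{Tr}A+\sum_{j\ne k}A_{jk}\,\omega^{a(k^2-j^2)+b(k-j)}\Big).$$

For $j\ne k$, the frequency $(k^2-j^2,\,k-j)\in\mathbb Z_d^2$ is nonzero. It determines $k-j$ and $k+j$, and hence $j$ and $k$. By Parseval's identity, the sum of the squares over $(a,b)$ is $(\operatorname{Tr}A)^2+\sum_{j\ne k}|A_{jk}|^2$. The standard basis contributes the remaining $\sum_jA_{jj}^2$. $\square$

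### 5.2 Algorithm

Let $p$ and $q$ be the outcome distributions of $\mathcal M$ on $\rho$ and $\rho_0$. Set

$$m=\Big\lceil\frac{36\,d(d+1)}{\varepsilon^2}\Big\rceil,\qquad\tau=\frac{\varepsilon^2}{d(d+1)^2}.$$

**Algorithm 1.**

1. Measure each of $2m$ copies with $\mathcal M$.
2. Let $\hat p$ and $\hat p'$ be the empirical distributions of the first and the last $m$ outcomes.
3. Answer YES if $Z:=\langle\hat p-q,\hat p'-q\rangle<\tau/2$, and NO otherwise.

**Theorem 7.** *For every $\rho_0$ and $0<\varepsilon<2$, Algorithm 1 is an $\varepsilon$-tester for $\rho_0$ using $O(d^2/\varepsilon^2)$ copies.*

*Proof.* Put $\mu=p-q$. Lemma 6 gives

$$\|p\|_2\le\frac{\sqrt2}{d+1},\qquad\|\mu\|_2=\frac{\|\rho-\rho_0\|_{\rm HS}}{d+1}.$$

Thus $\mu=0$ when $\rho=\rho_0$, and $\|\mu\|_2^2>\tau$ when $\|\rho-\rho_0\|_1>\varepsilon$.

The vectors $\hat p-q$ and $\hat p'-q$ are independent. Each has mean $\mu$ and covariance $\Sigma=(\operatorname{diag}(p)-pp^\top)/m$. Since $0\preceq\Sigma\preceq\operatorname{diag}(p)/m$, we have $\|\Sigma\|_{\rm HS}\le\|p\|_2/m\le\tau/25$. With $h=\max\{\|\mu\|_2^2,\tau\}$, it follows that

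$$\mathbb EZ=\|\mu\|_2^2,\qquad\operatorname{Var}Z=2\mu^\top\Sigma\mu+\|\Sigma\|_{\rm HS}^2\le\frac{51}{625}h^2.$$

In either case, a wrong answer requires $|Z-\mathbb EZ|\ge h/2$. By Chebyshev's inequality, this has probability at most $204/625<1/3$. $\square$

The measurement does not depend on $\rho_0$, so the algorithm also handles closeness testing, where $\rho_0$ is unknown. Replace the two occurrences of $q$ in $Z$ by independent empirical distributions, each from $m$ copies of $\rho_0$. Then $\Sigma$ becomes a sum of two matrices of the above form, and doubling $m$ restores the bound.

Theorems 3 and 7 prove Theorem 1 for $\varepsilon\le1/4$, which includes the whole range of the lower bound in [LA24a]. Appendix A.1 covers the remaining values.

## A Remaining proofs for the lower bounds

### A.1 Proof of Theorem 1 for $1/4<\varepsilon\le\varepsilon_0$

Here $1/\varepsilon^2<16$, so it suffices to prove $n=\Omega(d^2)$. Write $\varepsilon_0=2-4\delta$ with $0<\delta<1/2$.

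If $d<4/\delta$, we only need $n\ge1$. This holds for a pure $\rho_0$, since an orthogonal pure state lies at distance $2>\varepsilon$.

If $d\ge4/\delta$, take $\rho_0=\rho_{\rm mm}$ and repeat the proof of Lemma 4 with $\gamma=\delta^2d/8$ and a different set $K$. Let $K$ consist of the states $\rho$ for which all eigenvalues of $\rho-\rho_{\rm mm}$ lie in

$$\Big[-\frac{1-\delta}d,\ \frac2{\delta d}\Big].$$

On $K$, the quadratic term of $F$ is at most $\frac\gamma2\cdot\frac4{\delta^2d}=\frac14$. The maximizer therefore again satisfies $\|\sigma-\rho_{\rm mm}\|_1\le\varepsilon$. Since $\sigma-\rho_{\rm mm}$ is traceless, its positive and negative parts each have trace at most $1-2\delta$.

It follows that at most $\frac{1-2\delta}{1-\delta}d\le(1-\delta)d$ eigenvalues equal the left endpoint, and at most $\delta d/2$ equal the right endpoint. This leaves $r\ge\delta d/2\ge2$ eigenvalues in the interior. As before, (3) holds on a space of dimension $\ell=r^2-1\ge3\delta^2d^2/16$. Lemma 5 with $\beta=\delta$ gives $n\ge\delta^6d^2/140$. $\square$

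### A.2 Proof of Theorem 2

For each value $R$ of the seed, the acceptance probability $f_R$ has the form (1), where the $i$th POVM now depends on $x_1,\dots,x_{i-1}$. Thus $f_R(\rho)=\operatorname{Tr}[A_R\,\rho^{\otimes n}]$ for some $0\preceq A_R\preceq\mathbb I$. The average $f=\mathbb E_Rf_R$ is therefore a polynomial, and differentiation commutes with the average.

Apply Lemma 4 to $f$, and take any orthonormal basis $V_1,\dots,V_\ell$ of $\mathcal V$. By averaging, some seed satisfies

$$\sum_a\partial^2_{V_a}f_R(\sigma)\le-\gamma\ell\le-\frac{d^3}{45\varepsilon^2}.\tag{6}$$

Fix this seed, define the scores as in Section 4.2, and put

$$v_j=(s_j(V_a))_{a=1}^\ell,\qquad w_j=\sum_{i<j}v_i,\qquad S=2\sum_j\langle w_j,v_j\rangle.$$

Identity (5) did not use independence, so the left side of (6) equals $\mathbb E[\varphi S]$.

Condition on the first $j-1$ outcomes. Then $v_j$ has mean zero, and $\mathbb E\|v_j\|_2^2\le4d^2$ by (4). For $w\in\mathbb R^\ell$ and $V=\sum_aw(a)V_a$, the Cauchy–Schwarz inequality $\operatorname{Tr}[MV]^2\le\operatorname{Tr}[M]\operatorname{Tr}[MV^2]$ also gives

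$$\mathbb E\langle w,v_j\rangle^2=\sum_x\frac{\operatorname{Tr}[M^j_xV]^2}{\operatorname{Tr}[M^j_x\sigma]}\le4d\sum_x\operatorname{Tr}[M^j_xV^2]=4d\,\|w\|_2^2.$$

Now remove the conditioning. Both $w_j$ and $S$ are sums of martingale differences. Hence $\mathbb E\|w_j\|_2^2\le4d^2(j-1)$, and

$$\mathbb ES^2=4\sum_j\mathbb E\langle w_j,v_j\rangle^2\le16d\sum_j4d^2(j-1)\le32n^2d^3.$$

With (6), this yields $d^3/(45\varepsilon^2)\le\sqrt{32}\,n\,d^{3/2}$, so $n\ge d^{3/2}/(256\varepsilon^2)$. $\square$

The two conditional estimates bound the trace and the operator norm of the Fisher information of one copy. The corresponding norms at $\rho_{\rm mm}$ govern the adaptive lower bound of [ADLY26], which is proved with a distribution over hard instances.
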